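# A Short Analysis of the Alignment Matrix with Mixed Dimensions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Ye and Zhi proved that the null space of an alignment matrix is spanned by the constant vector and the global coordinate vectors whenever the local neighborhoods are fully overlapped, whatever their dimensions. We give a short, self-contained proof of this theorem in its full generality. A null vector is described by an affine function on each neighborhood, and when two sets are fully overlapped, the function on the set of larger dimension already describes it on the other set. The same comparison handles erroneous local coordinates.

## 1. INTRODUCTION

In nonlinear dimensionality reduction, one observes the images in $\mathbb{R}^m$ of unknown parameters $\tau_1,\dots,\tau_N\in\mathbb{R}^d$ under a local isometry, and seeks the matrix $T=[\tau_1,\dots,\tau_N]$. The Local Tangent Space Alignment (LTSA) method of Zhang and Zha [8] computes coordinates on small neighborhoods and assembles them into an alignment matrix. With exact local coordinates, the method is justified if this matrix $\Phi$ satisfies

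$$
\operatorname{null}(\Phi)=\operatorname{span}([e,T^T]). \tag{1}
$$

Ye, Zha and Li [4] established (1) for $d$-dimensional neighborhoods with $d$-dimensional overlaps. Ye and Zhi [6, Theorem 3.1] extended it to mixed dimensions, requiring only that each overlap have the smaller of the dimensions of the two sets being joined. Their proof starts from two lemmas of [4]. For two sets, it changes basis to flatten the lower dimensional one, represents a basis of the null space by two coefficient matrices, partitions these into blocks, and cancels a factor of full column rank. For more sets, it refers to an induction in [4]. A second route [5] goes through spectral bounds extending those of [3], and also assumes that one of the two sets has dimension $d$.

There is a geometric view of the problem as well. Zha and Zhang [7] and Gortler, Gotsman, Liu and Thurston [2, Lemma 3.4 and Theorem 1] relate such null spaces to affine rigidity, the property that a map which is affine on each neighborhood is affine on the whole set. The fact that values on a set determine an affine map on its affine hull is used in [2, Lemma 3.1] for the collection of all $(d+2)$-point subsets. Chaudhury, Khoo and Singer [1] discuss lateration, a sufficient condition for affine rigidity when the local coordinates are nondegenerate.

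In this paper, we apply that view to the theorem of Ye and Zhi. The affine interpretation comes from [2, 7], and the plan of comparing two sets on their overlap and then using induction comes from [4, 6]. The simplification is in the comparison. On a set of dimension below $d$, the coefficients of an affine function are not unique, and the matrix computation in [6] serves to isolate those that are. We compare the values of the functions instead, so this nonuniqueness plays no role. No change of basis, block partition, rank lemma or eigenvalue estimate is needed, and no result of the cited papers is assumed.

Section 2 defines the alignment matrix. Section 3 proves the main theorem and its variant for erroneous coordinates. Section 4 records the consequence for semi-supervised alignment, and Section 5 concludes.

**NOTATION.** The symbol $e$ stands for a column of ones, and $e_j$ for the $j$-th standard basis vector of $\mathbb{R}^N$. We write $\operatorname{null}(M)$ and $\operatorname{span}(M)$ for the kernel and the column space of $M$. An affine function on $\mathbb{R}^d$ is a function $g(\tau)=\alpha+a^T\tau$ with $\alpha\in\mathbb{R}$ and $a\in\mathbb{R}^d$.

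## 2. ALIGNMENT ALGORITHM

We describe the neighborhoods by nonempty index sets $I_1,\dots,I_s\subset\{1,\dots,N\}$, and call them a *covering* if their union is $\{1,\dots,N\}$. For distinct $\tau_j$ this is the setting of [6], but we also allow points to coincide. Put

$$
E_i=[e_j]_{j\in I_i},\qquad T_i=TE_i,
$$

with columns in increasing order of $j$. Let $P_i$ be the orthogonal projection whose null space is $\operatorname{span}([e,T_i^T])$. The *alignment matrix* is

$$
\Phi=\sum_{i=1}^s E_iP_iE_i^T. \tag{2}
$$

The algorithm has access only to local coordinates $S_i\in\mathbb{R}^{d\times|I_i|}$. It therefore forms

$$
\Psi=\sum_{i=1}^s E_iQ_iE_i^T, \tag{3}
$$

where $Q_i$ is the orthogonal projection whose null space is $\operatorname{span}([e,S_i^T])$, and reads off global coordinates from the eigenvectors for the smallest eigenvalues of $\Psi$. Suppose that $S_i=R_iT_i+c_ie^T$ with $R_i$ nonsingular for each $i$, as happens for exact isometric coordinates. Then $[e,S_i^T]$ and $[e,T_i^T]$ have the same column space, so $\Psi=\Phi$.

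## 3. NULL SPACE OF ALIGNMENT MATRIX

We begin with the notions of dimension and overlap from [6].

**Definition 3.1**
For a nonempty index set $I$, let $\operatorname{aff}(I)$ be the affine hull of $\{\tau_j: j\in I\}$, and let $\dim(I)$ be its dimension. We set $\dim(\emptyset)=-1$.

If $\bar\tau$ is the mean of these points, then $\operatorname{aff}(I)=\bar\tau+\operatorname{span}([\tau_j-\bar\tau]_{j\in I})$. Thus $\dim(I)$ is the rank of the centered coordinates, as in [6].

**Definition 3.2**
Two nonempty index sets $I$ and $J$ are *fully overlapped* if

$$
\dim(I\cap J)=\min\{\dim(I),\dim(J)\}.
$$

**Definition 3.3**
A collection with one member is *fully overlapped*. A larger collection is *fully overlapped* if it splits into two nonempty fully overlapped subcollections whose unions are fully overlapped.

We say that $x\in\mathbb{R}^N$ is *affine on $I$* if there is an affine function $g$ with $x_j=g(\tau_j)$ for all $j\in I$, and then that $g$ *fits $x$ on $I$*. In these terms, $\operatorname{span}([e,T^T])$ is the set of vectors that are affine on $\{1,\dots,N\}$, and $P_iE_i^Tx=0$ says exactly that $x$ is affine on $I_i$.

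**Theorem 3.1** (Ye and Zhi [6, Theorem 3.1])
For every fully overlapped covering $I_1,\dots,I_s$, the matrix (2) satisfies $\operatorname{null}(\Phi)=\operatorname{span}([e,T^T])$.

**Proof:** By (2) and the identity $x^T\Phi x=\sum_i\|P_iE_i^Tx\|_2^2$, we have $\Phi x=0$ if and only if $x$ is affine on every $I_i$. This gives the inclusion $\supset$. For the other inclusion, by induction along Definition 3.3, it suffices to show that if $x$ is affine on each of two fully overlapped sets $I$ and $J$, then it is affine on $I\cup J$.

Name the sets so that $\dim(I\cap J)=\dim(J)$. The affine spaces $\operatorname{aff}(I\cap J)\subset\operatorname{aff}(J)$ have the same dimension, so they are equal. Let $g$ fit $x$ on $I$ and let $h$ fit $x$ on $J$. These affine functions agree at $\tau_j$ for all $j\in I\cap J$, hence on $\operatorname{aff}(I\cap J)=\operatorname{aff}(J)$. So $g$ fits $x$ on $J$ as well as on $I$. ∎

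The following example uses the points of [6, Example 3.1] to show where the overlap condition enters.

**Example 3.1**
Let

$$
T=\begin{bmatrix}1&2&2&1&0\\ 1&1&0&0&0\end{bmatrix},\qquad I_1=\{1,2,3,4\},\qquad I_2=\{3,4,5\}.
$$

The first set is a square and the second lies on the horizontal axis. For a null vector $x$, the function $g$ fitting $x$ on $I_1$ is unique. The function $h$ fitting $x$ on $I_2$ is determined only up to adding a multiple of the second coordinate, so it need not equal $g$. However, the two agree at $\tau_3$ and $\tau_4$, hence along the axis, and so $x_5=g(\tau_5)$.

If $I_2$ is reduced to $\{4,5\}$, as in [6], the overlap no longer affinely spans the axis. Then $e_5$ is a null vector outside $\operatorname{span}([e,T^T])$.

On a lower dimensional neighborhood, the computed coordinates may be arbitrary in the components that should vanish. The next statement contains [6, Theorem 3.2], which addresses this situation.

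**Theorem 3.2**
Let $I_1,I_2$ be a covering, let $d_0<d$, and let $\pi:\mathbb{R}^d\to\mathbb{R}^d$ set the last $d-d_0$ components to zero. Let $S_1=T_1$ and $S_2=[\sigma_j]_{j\in I_2}$, where $\pi(\sigma_j)=\tau_j$ for all $j\in I_2$. If the points $\sigma_j$ with $j\in I_1\cap I_2$ have affine hull $\mathbb{R}^d$, then the matrix (3) satisfies $\operatorname{null}(\Psi)=\operatorname{span}([e,T^T])$.

**Proof:** As before, $\Psi x=0$ if and only if there are affine functions $g$ and $h$ with

$$
x_j=g(\tau_j)\quad(j\in I_1),\qquad x_j=h(\sigma_j)\quad(j\in I_2). \tag{4}
$$

If $g$ fits $x$ on $\{1,\dots,N\}$, then (4) holds with $h=g\circ\pi$. Conversely, suppose that (4) holds. Then $h$ and $g\circ\pi$ agree at $\sigma_j$ for all $j\in I_1\cap I_2$, hence on $\mathbb{R}^d$. Therefore $x_j=g(\pi(\sigma_j))=g(\tau_j)$ for $j\in I_2$, and $g$ fits $x$ on $\{1,\dots,N\}$. ∎

## 4. SEMI-SUPERVISED ALIGNMENT OF MANIFOLDS

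For completeness, we include the application to two partially matched data sets, with the reduction given in [6]. For $i=1,2$, let $Z_i=[Z_i^\ell,Z_i^u]\in\mathbb{R}^{d\times k_i}$ parametrize the $i$-th set, where the $k_0\ge1$ columns of $Z_1^\ell$ are matched with those of $Z_2^\ell$. Put $N=k_1+k_2-k_0$ and

$$
I_1=\{1,\dots,k_1\},\qquad I_2=\{1,\dots,k_0\}\cup\{k_1+1,\dots,N\},
$$

and form $\Psi$ by (3) with $S_i=Z_i$. For a matrix $Z$, let $\dim(Z)$ be the dimension of the affine hull of its columns.

**Theorem 4.1** (Ye and Zhi [6, Theorem 4.1])
Suppose that $Z_2^\ell=RZ_1^\ell+ce^T$ with $R$ nonsingular, and that $\dim(Z_1^\ell)=\min\{\dim(Z_1),\dim(Z_2)\}$. Then $\operatorname{null}(\Psi)=\operatorname{span}([e,T^T])$ for

$$
T=[Z_1^\ell,\ Z_1^u,\ R^{-1}(Z_2^u-ce^T)].
$$

**Proof:** We have $Z_1=T_1$ and $Z_2=RT_2+ce^T$, so $\Psi=\Phi$ by Section 2. Invertible affine maps preserve dimension, so $\dim(I_i)=\dim(Z_i)$. Also $\dim(I_1\cap I_2)=\dim(Z_1^\ell)$. Thus $I_1$ and $I_2$ are fully overlapped, and Theorem 3.1 applies. ∎

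## 5. CONCLUSION

The null space theorem for mixed dimensions rests on one observation: a full overlap affinely spans the lower dimensional set, so an affine function that fits a null vector on the other set fits it on both. The argument is the same for equal and unequal dimensions, covers any number of neighborhoods, and does not require any of them, or their union, to have dimension $d$.
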